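# Completable regions of log-linear models as basic semialgebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial observations that can be completed to a distribution in a log-linear model form a semialgebraic set. We ask when this region, assumed to be full-dimensional, is *basic*, that is, cut out by one finite system of polynomial inequalities. We give a parity condition on the lattice of relations among the unobserved outcomes under which the part of the region with non-zero coordinates is basic. It is the weakest sufficient condition depending only on this lattice, and it is necessary whenever the unobserved columns of the model are independent modulo two. Among independence models, all full-dimensional completable regions are basic exactly for matrices and for tensors of format $2\times2\times d$. Among hierarchical models, the number of basic pieces needed is unbounded.

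**Keywords:** Log-linear model, completion, basic semialgebraic set, fan of orderings, circuit

**MSC2020 subject classification:** Primary: 62R01, Secondary: 14P10, 14M25

## 1. Introduction

We study the form of the test that decides whether partial information is consistent with a statistical model. Let $\mathcal M_A$ be the log-linear model of an integer matrix $A$, and suppose that only the probabilities of the outcomes in $E\subseteq[n]$ are known. The partial observations that extend to a point of $\mathcal M_A$ form the *completable region* $C_E=\pi_E(\mathcal M_A)$. By the Tarski–Seidenberg theorem, $C_E$ is a finite union of *basic* sets, each defined by simultaneous polynomial inequalities. We ask when one basic set suffices. In that case the model can be tested against a finite list of polynomial constraints, each of which is necessary on its own.

Kubjas and Rosen [KR17] determined the completable regions for two independent random variables. Kahle, Kubjas, Kummer and Rosen [KKKR17] studied the algebraic boundary for tensors and gave a semialgebraic description for diagonal observations. Cai, Recke and Yahl [CRY23] described the boundary for an arbitrary log-linear model when $|E|=\operatorname{rank}A_E=\operatorname{rank}A-1$. They observed that the equation of the boundary need not determine the region, and in their examples they remedied this with a further inequality. To our knowledge, it has not been asked whether further inequalities always suffice.

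An example shows that they do not. Toss four independent coins, and for each coin observe the probability that it alone shows heads. Coins with biases $s,s,s,1-3s$ give the partial observation

$$P(s)=\big(3s^2(1-s)^2,\ 3s^2(1-s)^2,\ 3s^2(1-s)^2,\ (1-3s)(1-s)^3\big).\tag{1.1}$$

We check in Section 5.2 that for $0<s<1/3$ and small $\eta$, the point $(1+\eta)P(s)$ is completable exactly when $\eta\le0$. For $s$ slightly larger than $1$, however, $P(s)$ lies in the interior of $C_E$. If a polynomial $g$ is non-negative on $C_E$, then $g((1+\eta)P(s))$ is therefore zero or of even order in $\eta$. So $g$ remains non-negative just outside $C_E$ near a general point of the first arc, and finitely many such polynomials cannot cut out the region. For three coins, by contrast, the region is basic.

Our main results identify the arithmetic behind this difference. We treat every $E$ for which $C_E$ is full-dimensional. To $E$ we attach a lattice, and we single out certain sign vectors of this lattice as *obstructions*. If there is none, then the positive part of $C_E$ is basic (Theorem 4.5). If there is one and the unobserved columns of $A$ are independent modulo two, then $C_E$ is not basic, even after removing a hypersurface (Theorem 4.7). In the setting of [CRY23], and in the absence of 2-torsion, the criterion compares the powers of two dividing three integers (Corollary 5.1). We also show that the number of basic pieces is unbounded (Theorem 5.3), and we classify the independence models whose full-dimensional regions are all basic (Theorem 5.4). Our proof of Theorem 4.5 shows that the inequalities exist but gives no formula for them.

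The proofs use Bröcker's theory of fans, in which a boundary that continues into the interior is the classical reason for a set not to be basic [ABR96, ABV93]. Completability is governed by the minimum of a Laurent polynomial with positive coefficients, called its conifold value in [Gal14]. The relation of such minima to discriminants is studied in [FFT25], and the minimizer over valued fields is analyzed in [JR19]. It is known from mirror symmetry that other real critical values can exceed this minimum, in examples where parity also plays a role [GHI+24]. The new ingredient here is that a quantitative absence of such critical values rules out every fan that could prevent the region from being basic.

Section 2 recalls the facts on fans that we need. Section 3 expresses completability through completions of least mass. Section 4 proves the criterion, and Section 5 applies it to particular models.

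## 2. Basic Semialgebraic Sets

A subset of $\mathbb R^d$ is *basic* if it is defined by finitely many simultaneous polynomial conditions $g>0$ or $g\ge0$. It is *basic closed* if conditions $g\ge0$ suffice.

All fields below contain $\mathbb R$. We identify an ordering of a field $K$ with its sign character $K^\times\to\{\pm1\}$. Semialgebraic sets and functions are extended to real closed fields by their defining formulas, and we use Tarski's transfer principle freely [BCR98].

**Definition 2.1.** A *fan* of $K$ is a quadruple of orderings with $\sigma_1\sigma_2\sigma_3\sigma_4=1$. Write $R_j$ for the real closure of $(K,\sigma_j)$. A *witness against* a semialgebraic set $S\subseteq\mathbb R^d$ is a fan together with a point $p\in K^d$ that lies in $S$ over exactly three of the fields $R_j$.

An element that is positive in three orderings of a fan is positive in the fourth. Hence there is no witness against a basic set. The converse rests on two theorems of Bröcker; see [ABR96] for the first and [Lam83] for the second.

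**Theorem 2.2** (Bröcker).

1. *Let $S$ be a semialgebraic subset of an irreducible real algebraic set $Z$. Suppose that no fan of $\mathbb R(Z)$ makes the generic point of $Z$ a witness against $S$. Then $S$ agrees with a set $\{g_1>0,\dots,g_r>0\}$ outside a proper algebraic subset of $Z$.*
2. *For every fan of a field $K$ there is a valuation ring of $K$ that is convex for all four orderings and on whose residue field they induce at most two orderings.*

The following consequence is also known [ABR96, Chapter V]. We include the short deduction.

**Corollary 2.3.** *Let $S$ be a semialgebraic set with no witness against it. If $S$ is closed, then it is basic closed. If $S$ is a relatively closed subset of $\mathbb R^d_{>0}$, then it is the intersection of $\mathbb R_{>0}^d$ with a basic closed set.*

*Proof.* Let $S$ be closed. We show by Noetherian induction that, for each real algebraic set $Z$, finitely many polynomials that are non-negative on $S$ cut $S\cap Z$ out of $Z$. We may assume that $Z$ is irreducible.

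Take $g_1,\dots,g_r$ from Theorem 2.2, none of them identically zero on $Z$, and enlarge the exceptional set $Z'\subsetneq Z$ to contain their zeros in $Z$. After multiplying by the square of an equation of $Z'$, each $g_i$ is non-negative on $S\cap Z$. Let $f\ge0$ be an equation of $Z$. On the closed set $S\cap\{g_i\le0\}$, the polynomial $g_i$ vanishes wherever $f$ does. The Łojasiewicz inequality [BCR98, Section 2.6] gives $|g_i|^N\le c(1+\|x\|^2)^Mf$ on this set, for some $c>0$, some $M$ and some odd $N$. Then $g_i^N+c(1+\|x\|^2)^Mf$ is non-negative on $S$ and has the sign of $g_i$ on $Z$. These polynomials, together with those for $Z'$, suffice.

For the second claim, apply the first to the image of $S$ under $p\mapsto(p,1/\prod p_i)$ and clear denominators. ∎

**Lemma 2.4.**

1. *Given two orderings of $K$, their four extensions to $K(\eta)$ in which the variable $\eta$ is infinitesimal over $K$ form a fan.*
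2. *A fan of $K$ extends to a fan of $K(\zeta)$ in which the variable $\zeta$ is a positive infinitesimal.*
3. *Given a fan of $K$, let $L/K$ be a finite extension with exactly one $K$-embedding into each $R_j$. The induced orderings of $L$ are $\sigma_j\circ N_{L/K}$, so they form a fan. In particular, a fan extends to a field containing prescribed odd roots of finitely many elements.*

*Proof.* For the first two parts, the sign of a rational function is that of its term of lowest order. For the third, compute the norm in $R_j(\sqrt{-1})$, where each pair of non-real embeddings contributes a positive factor. Finally, for an odd prime $\ell$, the polynomial $x^\ell-a$ either has a root in $K$ or is irreducible, and it has exactly one root in each $R_j$. ∎

If $H$ is a real affine space and $h\in H$, making affine coordinates at $h$ successively infinitesimal orders the field $\mathbb R(H)$. We call this an ordering *centered at* $h$. The generic point of $H$ then lies in every semialgebraic neighborhood of $h$.

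## 3. Completions of Least Mass

Let $A\in\mathbb Z_{\ge0}^{k\times n}$ have columns $a_1,\dots,a_n$ with equal positive sums. The toric variety $X_A$ is the Zariski closure of the image of $\theta\mapsto(\theta^{a_1},\dots,\theta^{a_n})$. Writing $\Sigma q$ for the sum of the coordinates of a vector $q$, the model is $\mathcal M_A=\{q\in X_A^{\ge0}:\Sigma q=1\}$. Products of vectors are taken coordinate-wise.

A set $F\subseteq[n]$ is *facial* if some linear form vanishes on the columns in $F$ and is positive on the others. We use the following standard facts, collected in [CRY23, Sections 2 and 3]. The support of a point of $X_A$ is facial. Setting to zero the coordinates of a positive point of $X_A$ outside a facial set gives a point of $X_A$. Positive points are dense in $\mathcal M_A$.

Throughout we assume

$$|E|=\operatorname{rank}A_E<\operatorname{rank}A.\tag{3.1}$$

This is necessary for $C_E$ to be full-dimensional in $\mathbb R^E$, and Proposition 3.4 shows that it is sufficient. It is inherited by subsets of $E$. We write $C_E^{>0}=C_E\cap\mathbb R^E_{>0}$.

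**Lemma 3.1.** *We have $C_E=\{\pi_E(q):q\in X_A^{\ge0},\ \Sigma q\le1\}$.*

*Proof.* By (3.1) there is a vector $\nu\in\operatorname{im}A^T\cap\ker\pi_E$ with a positive entry. If $q\in X_A$ is positive and $\Sigma q<1$, then $qe^{\alpha\nu}\in\mathcal M_A$ for some $\alpha>0$, so $\pi_E(q)\in C_E$. Such points are dense among the $q$ in the statement, and $C_E$ is compact. ∎

### 3.1. The Hidden Lattice

Let $F$ be the smallest facial set containing $E$, and let $U=F\setminus E$.

**Definition 3.2.** The *hidden lattice* of $E$ is

$$\Lambda=\{w\in\mathbb Z^U:A_Uw\in A_E\mathbb Z^E\}.$$

For $w\in\Lambda$, define $\rho(w)\in\mathbb Z^E$ by $A_Uw=A_E\rho(w)$. For $V\subseteq U$, put $\Lambda_V=\Lambda\cap\mathbb Z^V$. The set $V$ is *balanced* if it is the support of a non-negative vector of $\Lambda$.

The empty set is balanced, and so is $U$. Indeed, if $U$ were not, Stiemke's theorem would give a linear form that vanishes on the columns in $E$ and is non-negative, and not identically zero, on those in $U$. This contradicts the minimality of $F$.

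Let $R$ be a real closed field and $\gamma:\Lambda\to R_{>0}$ a group homomorphism. Define

$$Y_V=\{y\in(R^\times)^V:y^w=\gamma(w)\text{ for all }w\in\Lambda_V\},$$
$$T_V=\{x\in R_{>0}^V:x^w=1\text{ for all }w\in\Lambda_V\}.$$

We call $y\in Y_V$ *critical* if it lies in the linear span of $\Lambda_V$. This is the Lagrange condition for the function $\Sigma$ on $Y_V$.

**Lemma 3.3.**

1. *The positive part $Y_V^{>0}$ is a coset of $T_V$. The restriction $T_U\to T_V$ has a section given by monomials with rational exponents. In particular, $Y_U^{>0}\to Y_V^{>0}$ is onto.*
2. *If $u\ge0$ lies in the span of $\Lambda_V$ and $x\in T_V$, then*
$$\sum_i u_ix_i\ge\Sigma u+\sum_i u_i(\sqrt{x_i}-1)^2.\tag{3.2}$$
3. *If $V$ is balanced, then $Y_V$ has exactly one positive critical point, and this point minimizes $\Sigma$ on $Y_V^{>0}$.*

*Proof.* By transfer we may take $R=\mathbb R$. After taking logarithms, the first part is linear algebra over $\mathbb Q$. For the second, we have $\sum u_i\log x_i=0$ and $x_i-1-\log x_i\ge(\sqrt{x_i}-1)^2$.

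For the third, a monomial with all exponents positive is constant on $Y_V^{>0}$. So the sublevel sets of $\Sigma$ are compact and a minimizer exists, which is critical. By (3.2), any positive critical point is the unique minimizer. ∎

For balanced $V$ we write $m_V=m_V(\gamma)$ for this minimum, with $m_\emptyset=0$. Restricting a minimizer shows that $m_V\le m_U$.

### 3.2. The Mass Function

For $p\in\mathbb R^E_{>0}$, put $\gamma_p(w)=p^{\rho(w)}$ and $m(p)=\Sigma p+m_U(\gamma_p)$.

**Proposition 3.4.** *The number $m(p)$ is the least value of $\Sigma q$ among $q\in X_A^{\ge0}$ with $\pi_E(q)=p$. The function $m$ is continuous, semialgebraic and homogeneous of degree one, and*

$$C_E^{>0}=\{p\in\mathbb R^E_{>0}:m(p)\le1\}.$$

*The set of points of $C_E$ with support $E'$ is $C_{E'}^{>0}\times\{0\}$ if $E'=E\cap G$ for some facial set $G$, and it is empty otherwise.*

*Proof.* The support of any such $q$ contains $F$, and the binomial equations of $X_A$ give $q|_U\in Y_U^{>0}$. Conversely, if $y\in Y_U^{>0}$, then $\log(p,y)$ is orthogonal to $\ker A_F$. Thus $(p,y)$ is the restriction to $F$ of a positive point of $X_A$, and its extension by zero lies in $X_A$. This proves the first claim, with the minimum attained at a point of support $F$.

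Homogeneity and semialgebraicity follow, and Lemma 3.1 gives the description of $C_E^{>0}$. Multiplication by fixed monomials in $p'/p$ with rational exponents carries the set $Y_U^{>0}$ for $p$ onto the one for $p'$. This gives continuity.

The support of a point of $C_E$ has the form $E'=E\cap G$, and the restriction of the point lies in $C_{E'}^{>0}$. Conversely, a point of $C_{E\cap G}^{>0}$ has a completion of least mass supported in $G$. This completion vanishes on $E\setminus G$, and Lemma 3.1 applies. ∎

## 4. Basic Completable Regions

We now compare the minimum $m_V$ with the values of $\Sigma$ at critical points that have negative coordinates. We first describe the sign vectors for which these values can be too large. We then show that their absence makes $C_E^{>0}$ basic, and we end with a converse.

### 4.1. Obstructions

A *circuit* is a non-zero vector of $\Lambda$ with minimal support that is not a proper multiple of another vector of $\Lambda$. A vector $w$ *conforms* to $z$ if each non-zero $w_i$ has the sign of $z_i$. Every vector in the span of $\Lambda$ is a non-negative combination of circuits conforming to it [Roc69]. As there are finitely many circuits, this holds over every real closed field.

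**Definition 4.1.** An *obstruction* of $\Lambda$ is a balanced set $V\subseteq U$ together with a sign vector $\epsilon\in\{\pm1\}^V$ such that:

- (O1) some vector of $\Lambda_V$ has sign vector $\epsilon$;
- (O2) $\epsilon^w=1$ for all $w\in\Lambda_V$;
- (O3) some circuit $w\in\Lambda_V$ conforming to $\epsilon$ has a negative entry and satisfies $\Sigma w>0$.

Whether an obstruction exists is a finite problem in linear programming and linear algebra modulo two. There is also a quick sufficient test. Write $w=w^+-w^-$ for the decomposition into positive and negative parts. The circuit in (O3) satisfies $1=\epsilon^w=(-1)^{\Sigma w^-}$. Hence $\Lambda$ has no obstruction provided that

$$\Sigma w^-\text{ is odd for every circuit }w\text{ with }0<\Sigma w^-<\Sigma w^+.\tag{4.1}$$

**Proposition 4.2.** *Suppose that $\Lambda$ has no obstruction, and let $V$ be balanced. There is a real number $c_V>0$ such that, for all $R$ and $\gamma$, every critical point $z\in Y_V$ with a negative coordinate satisfies*

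$$m_V\ge\Sigma z+c_V\min_i|z_i|.$$

*Proof.* The sign vector of $z$ satisfies (O1), because the span of $\Lambda_V$ is rational. It satisfies (O2), because $\gamma$ is positive. So it violates (O3).

Decompose $z$ into conforming circuits and write $z=u+u'$, where $u$ collects the non-negative circuits. Then $\Sigma u'\le0$ and $|z|=u+|u'|$. Since $|z|\in Y_V^{>0}$, the minimizer is $x|z|$ for some $x\in T_V$. By (3.2),

$$m_V\ge\Sigma z+\sum_i\Big(u_i(\sqrt{x_i}-1)^2+|u_i'|x_i\Big).$$

Fix a positive vector $b\in\Lambda_V$. Put $\lambda=2^{1/\Sigma b}$ and $c_V=(\sqrt\lambda-1)^2<1/2$. Choose $i$ with $z_i<0$, so that $|u_i'|=|z_i|$. If $x_i\ge1/2$, then the $i$-th summand is at least $c_V|z_i|$. Otherwise $x^b=1$ forces $x_j>\lambda$ for some $j$, and the $j$-th summand is at least $c_V(u_j+|u'_j|)=c_V|z_j|$. ∎

### 4.2. Lattices without Obstructions

We use some standard properties of a henselian valued field $(K,v)$; see [EP05]. The valuation extends uniquely to every algebraic extension, so $K$-embeddings preserve it. On a real closure $R$ of $K$, its valuation ring is convex and its value group is the divisible hull of $v(K^\times)$. The residue field $\overline R$ is a real closure of the residue field $\overline K$.

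**Lemma 4.3.** *Let $\sigma_1,\sigma_2$ be orderings of a henselian field $K$ that agree on units, and let $\beta:\overline{R}_2\to\overline{R}_1$ be the resulting $\overline K$-isomorphism. There is a multiplicative homomorphism $\psi:(R_2)_{>0}\to(R_1)_{>0}$ that preserves $v$, induces $\beta$ on residues, and fixes every element of $K$ that is positive in both orderings.*

*Proof.* Let $K^+$ be the group of elements positive in both orderings. The multiplicative group $(R_j)_{>0}$ is a $\mathbb Q$-vector space containing $D=K^+\otimes\mathbb Q$. Define $\psi$ to be the identity on $D$. This preserves $v$, and it induces $\beta$ on the residues of units of $D$, because $\beta$ preserves positive roots.

Since $K^+$ contains all non-zero squares, $v(D)$ is the whole value group. So $D$ has a complement in $(R_2)_{>0}$ with a basis consisting of units. Send each basis element $a$ to a positive unit with residue $\beta(\overline a)$, and extend linearly. ∎

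**Proposition 4.4.** *If $\Lambda$ has no obstruction, then there is no witness against $C_E^{>0}$.*

*Proof.* Suppose that $p\in K^E$ is a witness, with $\sigma_1$ the exceptional ordering. The coordinates of $p$ are positive in three orderings, hence in all four. Put $\gamma=\gamma_p$ and $t=1-\Sigma p$. By Proposition 3.4,

$$m_U\le t\ \text{ in }R_2,R_3,R_4,\qquad m_U=t+\delta\ \text{ in }R_1\text{ for some }\delta>0.\tag{4.2}$$

Take a valuation $v$ as in Theorem 2.2. The four residue orderings have trivial product and take at most two values. After relabeling $\sigma_2,\sigma_3,\sigma_4$, the orderings $\sigma_1$ and $\sigma_2$ therefore agree on units. All four orderings extend to the henselization, where every non-zero element is an element of $K$ times a unit with residue $1$. So the extensions still form a fan, and we may assume that $K$ is henselian.

For elements algebraic over $K$, write $a=O(b)$ if $v(a)\ge v(b)$, and $a=o(b)$ if $v(a)>v(b)$. Call $a$ *large* if $v(a)<v(\delta)$.

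*Step 1: Isolating the large coordinates.* In $R_1$, let $y^*$ be the minimizer on $Y_U^{>0}$. Write it as a non-negative combination of non-negative circuits, and let $u$ be the sum of the terms with large coefficients. The support $V$ of $u$ is balanced, and possibly empty. Each $u_i$ with $i\in V$ is large, and $0\le y^*-u=O(\delta)$.

Let $y'$ be the minimizer on $Y_V^{>0}$, and write $y'=x\,y^*|_V$ with $x\in T_V$. By (3.2),

$$\Sigma u+\sum_{i\in V}u_i(\sqrt{x_i}-1)^2\le\Sigma y'\le\Sigma y^*=\Sigma u+O(\delta).$$

Hence $x_i=1+o(1)$ for all $i\in V$. It follows that

$$\text{all coordinates of }y'\text{ are large},\qquad\Sigma y'=t+O(\delta).\tag{4.3}$$

*Step 2: Adjoining $y'$ to the field.* Let $L=K(y')\subseteq R_1$, and let $z$ be the image of $y'$ under a $K$-embedding $L\to R_j$. The equations for critical points are defined over $K$, so $z$ is a critical point of $Y_V$ over $R_j$. It also satisfies (4.3), since the embedding preserves $v$.

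If $z$ had a negative coordinate, then by Proposition 4.2 the difference $m_V-t$ would be positive and large in $R_j$. This contradicts $m_V\le m_U$ and (4.2). Thus $z$ is the unique positive critical point, and $L$ has at most one $K$-embedding into each $R_j$.

The number of these embeddings is congruent to $[L:K]$ modulo two. It equals one for $j=1$, so it equals one for every $j$. By Lemma 2.4 the fan extends to $L$. The extensions of $\sigma_1$ and $\sigma_2$ agree on units, since the norm of a unit is a unit. Replacing $K$ by $L$, we may assume that $y'\in K^V$ and that $y'$ is the minimizer on $Y_V^{>0}$ over all four fields $R_j$.

*Step 3: The remaining mass.* Put $s=t-\Sigma y'\in K$, so that $s=O(\delta)$. By (4.2), $s\ge0$ in three orderings, and hence also in $\sigma_1$. If $V=U$, then $s=-\delta$ in $R_1$, a contradiction. So $V\ne U$.

Now work in $R_2$. Choose $y\in Y_U^{>0}$ with $\Sigma y\le t$, and write $y|_V=x'y'$ with $x'\in T_V$. By (3.2),

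$$\sum_{i\in V}y_i'\big(\sqrt{x'_i}-1\big)^2+\sum_{i\notin V}y_i\le s.$$

Thus $s\neq0$, so $s$ is positive in all four orderings. Moreover, $x'_i=1+o(1)$ by (4.3). By Lemma 3.3, $x'$ extends to a point of $T_U$ all of whose coordinates are $1+o(1)$. Dividing $y$ by this point gives $\tilde y\in Y_U^{>0}$ with

$$\tilde y|_V=y',\qquad\sum_{i\notin V}\tilde y_i/s\le1+o(1).$$

*Step 4: Returning to $R_1$.* Apply the map $\psi$ of Lemma 4.3 to each coordinate of $\tilde y$. It fixes $s$, the coordinates of $y'$, and the values of $\gamma$. So $\psi(\tilde y)$ is a point of $Y_U^{>0}$ over $R_1$ that extends $y'$. The residues of the elements $\psi(\tilde y_i)/s$ for $i\notin V$ are the images under $\beta$ of those of $\tilde y_i/s$, so they sum to at most $1$. Therefore, in $R_1$,

$$m_U\le\Sigma\psi(\tilde y)\le\Sigma y'+s+o(s)=t+o(\delta).$$

This contradicts (4.2). ∎

**Theorem 4.5.** *Let $E\subseteq[n]$ satisfy (3.1).*

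1. *If the hidden lattice of $E$ has no obstruction, then there are polynomials $g_1,\dots,g_r$ with*
$$C_E^{>0}=\{p\in\mathbb R^E_{>0}:g_1(p)\ge0,\dots,g_r(p)\ge0\}.$$
2. *The region $C_E$ is basic closed if and only if $C^{>0}_{E\cap G}$ is basic for every facial set $G$. In particular, it is basic closed if none of the hidden lattices of the sets $E\cap G$ has an obstruction.*

*Proof.* The first part follows from Proposition 4.4 and Corollary 2.3.

If $C_E$ is basic, then so is its set of points with any given support, and Proposition 3.4 identifies these sets with the $C^{>0}_{E\cap G}$. Conversely, the support $E'$ of a witness against $C_E$ does not depend on the ordering. By Proposition 3.4, $E'=E\cap G$ for some $G$, and the witness restricts to a witness against $C_{E'}^{>0}$. So if all these sets are basic, there is no witness against $C_E$, and Corollary 2.3 applies. ∎

### 4.3. Lattices with an Obstruction

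Call a witness $p$ *strict* if it is positive, with $m(p)<1$ in three orderings and $m(p)>1$ in the fourth.

**Lemma 4.6.** *If there is a strict witness, then no basic set agrees with $C_E$ outside an algebraic hypersurface. In particular, neither $C_E$ nor $C_E^{>0}$ is basic.*

*Proof.* Using Lemma 2.4, add a new positive infinitesimal to each coordinate. Since $m$ is continuous, the result is still a strict witness. Its coordinates are algebraically independent over $\mathbb R$, so it is a witness against every semialgebraic set that agrees with $C_E$ outside a hypersurface. ∎

The next proof prescribes a critical point and reads off the coefficients from it, as in the Horn–Kapranov parametrization of a discriminant [Kap91].

**Theorem 4.7.** *Let $E\subseteq[n]$ satisfy (3.1). Suppose that the hidden lattice has an obstruction and that the columns of $A_U$ are linearly independent modulo two. Then no basic set agrees with $C_E$ outside an algebraic hypersurface.*

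*Proof.* Let $V$, $\epsilon$ and $w$ be as in Definition 4.1. Let $H$ be the real affine space of vectors in the span of $\Lambda_V$ with sum $1$. Since $V$ is balanced, $H$ contains a positive point $h$.

The circuit $w$ has entries of both signs, so it is orthogonal to some vector on its support with all entries negative. Since this support is minimal, that vector extends to one orthogonal to $\Lambda_V$. Exponentiating a large multiple gives a real point $x\in T_V$ with $\sum x_i|w_i|<\Sigma w$. Add to $w$ a small multiple of the vector in (O1), and rescale. We obtain $h'\in H$ with sign vector $\epsilon$ and $\sum x_i|h_i'|<1$.

Let $z$ be the generic point of $H$. By Lemma 2.4, orderings centered at $h$ and $h'$ give a fan of $K=\mathbb R(H)(\eta)(\zeta)$, in which $\eta$ is an infinitesimal of either sign and $\zeta$ is a still smaller positive infinitesimal. As $\Lambda/\Lambda_V$ is torsion-free, we may write $\Lambda=\Lambda_V\oplus\Lambda'$. Define $\gamma:\Lambda\to K^\times$ by

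$$\gamma(b)=\big((1+\eta)z\big)^b\ \text{ for }b\in\Lambda_V,\qquad\gamma(b)=\zeta^{\sum_{i\notin V}b_i}\ \text{ for }b\in\Lambda'.$$

By (O2), $\gamma$ is positive in all four orderings.

In the two orderings over $h$, the point $(1+\eta)z$ is positive and critical, so $m_V=1+\eta$. In the two over $h'$, the point $(1+\eta)x|z|$ shows that $m_V<1$. To compare $m_V$ with $m_U$, first replace $\zeta$ by $1$ in the definition of $\gamma$ and extend the minimizer on $V$ to $U$. Then multiply the coordinates outside $V$ by $\zeta$. This shows that $m_V\le m_U\le m_V+c\zeta$, where $c$ and $m_V$ are algebraic over $\mathbb R(H)(\eta)$. So $m_U(\gamma)<1$ in three orderings and $m_U(\gamma)>1$ in the fourth.

It remains to realize $\gamma$ by a partial observation. If $\rho(b)\in2\mathbb Z^E$, then $A_Ub\equiv0$ modulo two. By hypothesis $b\in2\mathbb Z^U$, and then $b/2\in\Lambda$. Thus $\rho$ is injective modulo two, and its matrix has an odd maximal minor. So there is a homomorphism $\rho':\mathbb Z^E\to\Lambda$ such that $\rho'\rho$ is multiplication by an odd integer $N$.

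By Lemma 2.4 we may adjoin the roots $q_e=\gamma(\rho'(e))^{1/N}$, where $e$ runs over the standard basis of $\mathbb Z^E$. Then $q$ is positive and $\gamma_q=\gamma$. For $p=q/(1+\Sigma q)$, homogeneity gives

$$m(p)=\frac{\Sigma q+m_U(\gamma)}{\Sigma q+1}.$$

Hence $p$ is a strict witness, and Lemma 4.6 applies. ∎

**Corollary 4.8.** *A hidden lattice $\Lambda\subseteq\mathbb Z^U$ has no obstruction if and only if $C_E^{>0}$ is basic for every pair $(A,E)$ satisfying (3.1) with hidden lattice $\Lambda$.*

*Proof.* One direction is Theorem 4.5. Suppose that $\Lambda$ has an obstruction, and let $b_1,\dots,b_d$ be a basis of $\Lambda$. By (O3), $d<|U|$.

In $\mathbb Z^{\{0\}\cup U}$, take as unobserved columns the unit vectors $e_i$ for $i\in U$. Take as observed columns $e_0$ and the vectors $b_l+(1-\Sigma b_l)e_0$. All column sums equal $1$. Adding a large even integer to every entry makes the matrix non-negative, and changes neither its kernel nor its reduction modulo two. Condition (3.1) holds. Since $U$ is balanced, no proper facial set contains the observed columns. The hidden lattice is therefore $\Lambda$, and Theorem 4.7 applies. ∎

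Some hypothesis on $A_U$ is needed in Theorem 4.7. For instance, if $|E|=1$, then $C_E$ is an interval whatever the hidden lattice is.

## 5. Applications to Particular Models

### 5.1. Models with Finitely Many Completions

Suppose that $|E|=\operatorname{rank}A_E=\operatorname{rank}A-1$, as in [CRY23]. Then $\operatorname{im}A^T\cap\ker\pi_E$ is spanned by one integer vector $\nu$. Write $\operatorname{ord}_2$ for the exponent of $2$ in an integer.

**Corollary 5.1.**

1. *If $E$ lies in a proper facial set, then there is no obstruction.*
2. *Suppose that $E$ lies in no proper facial set and that $A\mathbb Z^n/A_E\mathbb Z^E$ has no element of order two. Then there is an obstruction if and only if, after possibly negating $\nu$, there are indices $i,j,l$ with*
$$\nu_l<0<\nu_i<\nu_j,\qquad\operatorname{ord}_2\nu_j<\operatorname{ord}_2\nu_i,\qquad\operatorname{ord}_2\nu_j\le\operatorname{ord}_2\nu_l.$$

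*Proof.* In the first case $\Lambda$ has finite index in $\mathbb Z^U$. Each circuit then has a single non-zero entry, so (O3) fails.

In the second case $\Lambda$ spans $\nu^\perp\subseteq\mathbb R^U$. Up to negating $\nu$, a circuit as in (O3) is supported on a pair with $0<\nu_i<\nu_j$, and it has $w_i>0>w_j$. A balanced set $V$ containing this pair also contains some $l$ with $\nu_l<0$. Let $g=\gcd(\nu_r:r\in V)$. The group $\mathbb Z^V/\Lambda_V$ embeds in $A\mathbb Z^n/A_E\mathbb Z^E$, so it has rank one and odd torsion. Its only non-trivial sign character is therefore $\epsilon_r=(-1)^{\nu_r/g}$. Thus $\nu_j/g$ is odd and $\nu_i/g$ is even, which gives the stated inequalities.

Conversely, given such indices, take $V=\{i,j,l\}$ and define $\epsilon$ by the same formula. Then $V$ is balanced, $\epsilon_i=1$ and $\epsilon_j=-1$, so (O2) and (O3) hold. Condition (O1) holds because the numbers $\epsilon_r\nu_r$ take both signs. ∎

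**Example 5.2.** Let $E=\{4,5\}$ and

$$A=\begin{pmatrix}19&0&0&13&14\\0&19&0&5&1\\0&0&19&1&4\end{pmatrix}.$$

The polytope is a triangle with two observed interior points, and $\nu=(-1,2,3,0,0)$. The maximal minors of $A_E$ have greatest common divisor $19$, so there is no 2-torsion. By Corollary 5.1 and Theorem 4.7, the plane region $C_E$ is not basic.

The triangle with two interior points treated in [CRY23, Section 5] has $\nu=(1,0,-1,0,0)$ instead. None of its circuits has entries of both signs, which explains why a single system of inequalities exists there.

### 5.2. The Number of Basic Pieces

We return to the four coins of the introduction. A completion of a positive $p$ to $X_A^{\geq 0}$ is determined by its coordinate $x$ at the outcome with no heads. So the mass function is

$$m_1(p)=\min_{x>0}\ x\prod_{i=1}^4(1+p_i/x).$$

The expression being minimized has positive second derivative in $\log x$, so $m_1$ is real analytic. With $P$ as in (1.1), put $\mu(s)=m_1(P(s))$.

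For $0<s<1/3$, the logarithmic derivative at the given coins is $1$ minus the sum of the biases, which is zero. Hence $\mu(s)=1$. For $s>1$ the point $P(s)$ is again positive. It tends to $0$ as $s\to1$, so the choice $x=1/2$ shows that $\mu(s)<1$ for $s$ near $1$. On the other hand, $\mu(s)\ge\Sigma P(s)\to\infty$ as $s\to\infty$. By analyticity, there is a point $s^*>1$ such that $\mu<1$ immediately to its left and $\mu>1$ immediately to its right.

**Theorem 5.3.** *Consider the hierarchical model in which four coins are conditionally independent given a variable with $d\ge1$ states. Let $E$ consist of the $4d$ outcomes with exactly one head. Then $C_E$ is not a union of $d$ basic sets.*

*Proof.* We may take $A$ to be block diagonal, with $d$ copies of the matrix for four coins. Then $m(p^1,\dots,p^d)=\sum_l m_1(p^l)$.

Put $K_0=\mathbb R$ and $K_l=K_{l-1}(\zeta_l)(\eta_l)$ for $1\le l\le d+1$, and let $s_l=s^*+\eta_l$. Consider words of length $l\le d+1$ in the letters $0,+,-$, where the letter in position $d+1$ may not be $0$. Each word $\omega$ determines an ordering $\sigma_\omega$ of $K_l$ extending the ordering of its prefix, as follows. First make $\zeta_l$ a positive infinitesimal. Then make $\eta_l$ an infinitesimal of sign $\omega_l$ if $\omega_l\ne0$, and make $s_l-1/4$ a positive infinitesimal if $\omega_l=0$. Call a non-zero word *positive* or *negative* according to its first non-zero letter.

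Define $p\in K_{d+1}^E$ by $p^l=(1+\eta_{d+1})\zeta_lP(s_l)/(\zeta_1+\dots+\zeta_d)$. It is positive in all these orderings, and

$$m(p)=(1+\eta_{d+1})\left(1+\frac{\sum_{l\le d}\zeta_l(\mu(s_l)-1)}{\zeta_1+\dots+\zeta_d}\right).$$

The term $\zeta_l(\mu(s_l)-1)$ has sign $\omega_l$. If it is non-zero, it dominates all later terms, as well as the contribution of $\eta_{d+1}$. Hence $p$ is completable for negative words and not for positive words.

Call a set of words of length $l$ *elementary* if it has the form $\{\omega:\sigma_\omega(g)=1\text{ for all }g\in\mathcal G\}$ for a finite set $\mathcal G\subseteq K_l^\times$. The words for which $p$ lies in a given basic set form an elementary set. So it suffices to prove the following claim: *if $N$ elementary sets contain no positive word and together contain all negative words of length $l$, then $N\ge l$.*

This is trivial for $l=0$. Let $l\ge1$, and call the sets $B_1,\dots,B_N$. Taking lowest terms in $\eta_l$ and then in $\zeta_l$ assigns to each $g\in K_l^\times$ its order $e(g)$ in $\eta_l$ and an element $\hat g\in K_{l-1}^\times$, such that

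$$\sigma_{\omega\pm}(g)=(\pm1)^{e(g)}\sigma_\omega(\hat g).$$

Let $B_j'$ be the set of words $\omega$ of length $l-1$ for which $\omega+$ or $\omega-$ lies in $B_j$. It contains no positive word. It is elementary, being defined by the elements $\hat g$ with $e(g)$ even and the products $\hat g\hat g'$ with $e(g)$ and $e(g')$ odd.

One of the sets, say $B_N$, contains $0\cdots0-$, and it does not contain $0\cdots0+$. So one of its defining elements has odd order, and $B_N$ never contains both $\omega+$ and $\omega-$. If $\omega$ is negative, then both of these words are covered, so one of them lies in some $B_j$ with $j<N$. Thus $B'_1,\dots,B'_{N-1}$ cover the negative words of length $l-1$. By induction, $N-1\ge l-1$. ∎

### 5.3. Independence Models

**Theorem 5.4.** *Consider the independence model of format $d_1\times\dots\times d_r$, where $r\ge2$ and $2\le d_1\le\dots\le d_r$. All of its full-dimensional completable regions are basic if and only if $r=2$, or $r=3$ and $d_1=d_2=2$. In these cases they are basic closed.*

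*Proof.* For the listed formats it suffices, by Theorem 4.5, to show that $C_E^{>0}$ is basic for every $E$ satisfying (3.1).

*Matrices.* By [KR17, Theorem 2.12], $C_E^{>0}$ is defined in the orthant by $\sum_l\sqrt{b_l}\le1$, where the $b_l$ are Laurent polynomials in $p$ with positive coefficients. The polynomial $\prod(t-\sum_l\pm\sqrt{b_l})$, with the product taken over all choices of signs, is real-rooted, and its coefficients are polynomials in the $b_l$. Its largest root is at most $1$ exactly when it and all its derivatives are non-negative at $t=1$. So $C_E^{>0}$ is basic. This case is essentially contained in [KR17] and [KKKR17, Section 4].

*Format $2\times2\times d$.* We verify (4.1). Index the outcomes by $(i,j,l)$ with $i,j\in\{0,1\}$. The set $F$ involves only those $l$ that occur in $E$. For each of them choose $(i_l,j_l,l)\in E$, and put

$$b_{ijl}=(i-i_l,\,j-j_l)\in\{-1,0,1\}^2.$$

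The differences $f=a_{1jl}-a_{0jl}$ and $f'=a_{i1l}-a_{i0l}$ do not depend on the indices. Together with the chosen columns they are linearly independent, and $a_{ijl}=a_{i_lj_ll}+(i-i_l)f+(j-j_l)f'$. So $\Lambda$ is the lattice of relations among the images of the $b_u$, $u\in U$, in $\mathbb Z^2/M$, where $M$ is generated by the $b_e$ with $e\in E$. Consider a circuit with entries of both signs.

- If $M$ has rank two, there is no such circuit.
- If $M$ has rank one, it is generated by a vector in $\{-1,0,1\}^2$. Then $\mathbb Z^2/M\cong\mathbb Z$, and the images lie in $\{-2,\dots,2\}$. The non-zero entries of the circuit are $\pm(1,-1)$ or $\pm(2,-1)$.
- If $M=0$, the circuit has non-zero entries $(1,-1)$, or it comes from a relation $\alpha b+\alpha'b'=\beta b''$ with coprime positive coefficients and $b,b'$ independent. In the latter case $\beta$ divides $\det(b,b')$, so $\beta\le2$. If $\beta=2$, then $b$ and $b'$ are adjacent corners of the square and $b''$ is their midpoint, so $\alpha=\alpha'=1$.

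In every case, either $\Sigma w^+=\Sigma w^-$ or the smaller of the two equals $1$. This proves (4.1).

*Other formats.* Every other format has a facial set of format $2\times2\times2\times2$ or $2\times3\times3$. For $E$ inside this facial set, the mass function is that of the smaller model. So it is enough to give, in each of these two formats, a set $E$ for which $C_E^{>0}$ is not basic. The first is the case $d=1$ of Theorem 5.3, whose proof uses only positive points.

For the second, index the outcomes by $(i,j,l)\in\{0,1\}\times\{0,1,2\}^2$, and let

$$E=\{(i,j,l):i+j=l\}=\{000,\,101,\,011,\,112,\,022\}.$$

These five columns are independent, $\operatorname{rank}A=6$, and no proper facial set contains $E$. We have $\nu_{ijl}=i+j-l$. Let $H$ be the affine space of triples $(a,b,c)\in\mathbb R^2\times\mathbb R^3\times\mathbb R^3$ satisfying

$$\Sigma a=\Sigma b=\Sigma c=1,\qquad a_1+b_1+2b_2=c_1+2c_2.$$

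Put $q=a\otimes b\otimes c$ and $Q=\pi_E(q)$, so that $\Sigma q=1$ and $\nu^Tq=0$. At any point of $H$ where $Q$ is positive, its completions to $X_A^{\ge0}$ are the points $|q|x^\nu$ with $x>0$.

On the non-empty open subset of $H$ where $a,b,c$ are positive, we have $\Sigma(qx^\nu)\ge\Sigma q+(\nu^Tq)\log x=1$. So $m(Q)=1$ there. Next, for small $\alpha>0$, consider the point of $H$ given by

$$a=(3-2\alpha,\,2\alpha-2),\qquad b=(\alpha,\,-\alpha,\,1),\qquad c=(1,\,-\alpha,\,\alpha).$$

All five coordinates of $Q$ are positive at this point. For $x=1/3$, the sum $\Sigma(|q|x^\nu)$ tends to $(3+\tfrac23)\cdot\tfrac19=\tfrac{11}{27}$ as $\alpha\to0$. So $m(Q)<1$ for small $\alpha$.

Take orderings of $\mathbb R(H)$ centered at one point of each kind, and form the fan of Lemma 2.4 on $\mathbb R(H)(\eta)$. Then $(1+\eta)Q$, evaluated at the generic point of $H$, is a strict witness. Lemma 4.6 completes the proof. ∎
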